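# Exact Worst-Case Uniform Rates for Fréchet Mean Functions in Compact Hadamard Spaces of Finite Assouad Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet mean function is the usual centre of a sample of time-varying random objects. For Hölder continuous Euclidean curves it can be estimated uniformly in time at rate $n^{-1/2}$, whereas the available bounds for general metric spaces carry a logarithmic factor. We determine the worst-case size of this factor over compact Hadamard spaces in which every ball of radius $r$ is covered by $A(r/s)^D$ balls of radius $s\le r$. The curves are fully observed and Hölder continuous, with a square integrable Hölder constant. We prove that the expected uniform error of the sample Fréchet mean function is at most a constant times

$$n^{-1/2}\quad(D<4),\qquad n^{-1/2}\log\log n\quad(D=4),\qquad n^{-1/2}(\log n)^{\frac12-\frac1{D-2}}\quad(D>4).$$

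For every real $D\ge4$ we construct such a space, together with a family of laws of Lipschitz curves, for which no estimator has a better rate. For the sample mean function the rate is attained under one fixed law. Thus root-$n$ convergence is guaranteed exactly when $D<4$. The rate $n^{-1/2}(\log n)^{1/4}$ that appears in the work of Dubey and Müller is guaranteed exactly when $D\le6$.

KEY WORDS: Assouad Dimension, Barycenter, Functional Data Analysis, Metric Entropy, Minimax Lower Bound, Object Data, Warped Product.

## 1. Introduction

When each subject in a study contributes a trajectory of covariance matrices, trees or other non-Euclidean objects, the analysis typically starts from a central trajectory. Dubey and Müller (2020) use the pointwise Fréchet mean $\mu(t)$ for this purpose, and build their Fréchet scores from the distances of the observed curves to its sample version $\hat\mu(t)$. The uniform error $\sup_t d(\hat\mu(t),\mu(t))$ enters their theory for these scores. It also determines how wide a simultaneous confidence band around $\hat\mu$ has to be.

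Theorem 3 of Dubey and Müller (2020) bounds this error under Hölder continuity of the paths, a local entropy condition, a growth condition on the Fréchet function and a further regularity condition. Under quadratic growth the stated rate is

$$n^{-1/2}(\log n)^{1/4}.\tag{1}$$

Dubey and Müller (2022) dispense with the further condition and correct an algebraic error. For quadratic growth, (1) reappears in their Theorem 2. No logarithm is needed for Euclidean curves, so it is natural to ask how far (1) can be improved.

We study this question in Hadamard spaces, that is, complete geodesic spaces of global nonpositive curvature. There Fréchet means are unique, quadratic growth is automatic (Sturm, 2003), and estimation at a single time is well understood. Following the entropy-based bounds of Schötz (2019) and Ahidar-Coutrix et al. (2020), dimension-free root-$n$ rates and concentration inequalities were obtained by Escande (2024) and Brunel and Serres (2025). Boukhateb et al. (2026) recover the Euclidean constant in the mean squared error. A union bound over a time grid turns the concentration inequalities into the uniform rate $(\log n/n)^{1/2}$.

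On smooth manifolds with bounded Hessians, Chang and Hu (2026) show that the between-subject part of the uniform minimax risk has no logarithm under Hölder regularity. When the scores have only a logarithmic modulus of continuity, they find three regimes of the same form as ours. In our examples the paths are Lipschitz, and the loss comes from the geometry of the space.

This paper has three parts. First, we show that in a space of dimension $D$, the functions that govern small movements of a Fréchet mean have the entropy of a Lipschitz class in dimension $D-2$ (section 2). Second, we construct spaces in which a mean curve encounters a class of this size (section 3). Third, we derive matching upper and lower bounds (section 4). These show that the worst-case uniform rate depends on the dimension, although the pointwise rate does not, and that (1) is the exact rate only for $D=6$. A brief discussion follows in section 5. All proofs are in section S1 of the supplement.

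## 2. Fréchet Means in Hadamard Spaces

### 2.1 Setting and assumptions

We observe independent copies $X_1,\dots,X_n$ of a process $X=\{X(t)\}_{t\in[0,1]}$ with law $P$ and values in a metric space $(\Omega,d)$. Balls $B(x,r)$ are closed, and $[x,y]_u$ is the point at fraction $u$ of the geodesic from $x$ to $y$. A complete geodesic space is a Hadamard space if

$$d^2(z,[x,y]_u)\le(1-u)d^2(z,x)+u\,d^2(z,y)-u(1-u)d^2(x,y)\tag{2}$$

for all $x,y,z$ and $u\in[0,1]$. We use the following assumptions.

**(A1)** $\Omega$ is a compact Hadamard space of diameter at most 1.

**(A2)** For all $0<s\le r$, every ball of radius $r$ is covered by at most $A(r/s)^D$ balls of radius $s$.

**(A3)** For some $0<\alpha\le1$, almost surely $d(X(s),X(t))\le G(X)|s-t|^\alpha$ for all $s,t$, where $E\,G(X)^2\le K^2$.

The infimum of the exponents $D$ for which (A2) holds with some $A$ is the Assouad dimension of $\Omega$. For instance, (A2) holds for compact convex subsets of $D$-dimensional Hadamard manifolds and for finite piecewise Euclidean complexes of dimension $D$.

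For a probability measure $Q$ on $\Omega$ write $Qf=\int f\,dQ$ and $F_Q(z)=Q\,d^2(\cdot,z)$. The function $F_Q$ is convex along geodesics and has a unique minimizer $b(Q)$, which satisfies

$$F_Q(z)-F_Q(b(Q))\ge d^2(z,b(Q))\tag{3}$$

(Sturm, 2003, Propositions 4.3 and 4.4). Let $Q_t$ be the law of $X(t)$ and $\hat Q_t$ the empirical law of $X_1(t),\dots,X_n(t)$. The population and sample Fréchet mean functions are

$$\mu(t)=b(Q_t),\qquad\hat\mu(t)=b(\hat Q_t).$$

We write $d_\infty$ for the supremum distance between curves.

### 2.2 Directional functions and their linear approximation

For $p\ne q$ define

$$g_{p,q}(x)=\frac{d^2(x,p)+d^2(p,q)-d^2(x,q)}{2d(p,q)}.$$

In Euclidean space this is the component of $x-p$ in the direction of $q-p$. In a Hadamard space $g_{p,q}$ is 1-Lipschitz, by the quadruple inequality (Sturm, 2003, Proposition 2.4), which Schötz (2019) used to derive rates for Fréchet means. Since $g_{p,q}(p)=0$, we have $|g_{p,q}|\le1$ under (A1).

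Let $d_W(Q,Q')$ be the supremum of $|Qf-Q'f|$ over 1-Lipschitz functions $f$. If $p=b(Q)$ and $q=b(Q')$ are distinct, then (3) gives $Qg_{p,q}\le0$ and $Q'g_{p,q}\ge d(p,q)$. Hence

$$d(p,q)\le(Q'-Q)g_{p,q}\le d_W(Q,Q').\tag{4}$$

The uniform error is therefore controlled by an empirical process indexed by functions $g_{p,q}$. On a short time interval both $p$ and $q$ lie in a set of the form

$$S(Q,\delta)=\{b(Q'):d_W(Q,Q')\le\delta\}.$$

**Proposition 1.** *Assume (A1) and (A2) with $D\ge3$. There is a constant $C=C(A,D)$ with the following property. For every probability measure $Q$ and every $0<\varepsilon\le1/8$, there are at most $C\varepsilon^{-D}$ linear subspaces of $L^2(Q)$, each of dimension at most $C\varepsilon^{-(D-2)}$, such that every $g_{p,q}$ with distinct $p,q\in S(Q,\varepsilon^{2D+4})$ is within $L^2(Q)$-distance $C\varepsilon$ of one of them.*

Lipschitz continuity alone would give dimension $\varepsilon^{-D}$. Informally, one dimension is saved because $g_{p,q}$ is nearly homogeneous along geodesics issuing from $p$. A second is saved because the geodesic between two points of $S(Q,\delta)$ spans a nearly flat triangle with most data points, and the directional functions are nearly affine on these triangles.

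Linear structure in tangent cones at exact barycenters has been used by Le Gouic et al. (2023) and Mattingly et al. (2023). Gaining a direction of symmetry from a second base point is analogous to cone splitting in Cheeger and Naber (2013).

## 3. A Space Built from Warped Wedges

### 3.1 Construction

Fix a real number $D\ge4$ and put

$$\lambda=2^{-1/(D-2)},\qquad a_0=\pi,\qquad a_l=\tfrac14(1-\lambda)\lambda^l\quad(l\ge1).$$

Then $2^{-1/2}\le\lambda<1$ and $\sum_{l\ge1}2a_l\le1/2$. A *word* is a finite sequence $v$ of signs $\pm1$, of length $|v|$. Appending a sign $b$ gives the word $vb$. Let $V_L$ be the set of words of length less than $L$, including the empty word $\emptyset$.

A *site of level* $L\ge1$ is a pair $j=(L,\sigma)$ with $\sigma\in\{\pm1\}^{V_L}$. There are $N_L=2^{2^L-1}$ such sites. We assign to them, in any order, the times

$$t_j\in\{\lambda^L+i\Delta_L:0\le i<N_L\},\qquad\Delta_L=\frac{(1-\lambda)\lambda^{L-1}}{2N_L}.$$

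These times lie in the lower half of $[\lambda^L,\lambda^{L-1}]$. For a site $j$ of level $L$ it follows that

$$|t_j-t_k|\ge\Delta_L\ \text{ for all }k\ne j,\qquad|t_j-t_k|\ge\tfrac12(1-\lambda)\lambda^L\ \text{ if }k\text{ has level}>L.\tag{5}$$

The site $j=(L,\sigma)$ assigns an angle to every word. Set $\vartheta_{\emptyset,j}=\pi$, and for a word $vb$ of length $l\ge1$ set

$$\vartheta_{vb,j}=\begin{cases}\frac12(3+b\sigma_v)\,a_l,&l\le L,\\ 2a_l,&l>L.\end{cases}$$

Let $\mathbb B\subset\mathbb R^2$ be the closed disc of radius 4 about the origin. With $\nu_j=(\cos t_j,\sin t_j)$ and $\varrho_j(w)=\langle w,\nu_j\rangle-1$, define on $\mathbb B$

$$f(w)=\max\{0,\sup_j\varrho_j(w)\},\qquad f_v(w)=\max\{0,\sup_j\vartheta_{v,j}\varrho_j(w)\}.$$

These functions are convex and Lipschitz, $f$ is 1-Lipschitz, and

$$a_{|v|}f\le f_v\le2a_{|v|}f.\tag{6}$$

The *wedge* $W_v$ is the warped product $\mathbb B\times_{f_v}[0,1]$. This is the length space on $\mathbb B\times[0,1]$ with squared length element $|dw|^2+f_v(w)^2ds^2$, where the fibre over $w$ is collapsed to a point if $f_v(w)=0$. For every $v$ and $b$, glue the face $s=0$ of $W_{vb}$ to the face $s=1$ of $W_v$ by the identity of $\mathbb B$. Let $\Omega_D$ be the completion of the resulting space.

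**Proposition 2.** *The space $\Omega_D$ is a compact Hadamard space. It satisfies (A2) with exponent $D$ and a constant $A$ that depends only on $D$.*

Each wedge is flat near the point $\nu_j$, where its opening angle is $\vartheta_{v,j}$. Because the points $\nu_j$ lie on a circle, these angles can be prescribed separately at every site while $f_v$ remains convex.

### 3.2 Trajectories and their Fréchet means

Let $\eta\in\{\pm1\}^{\mathbb N}$, and let $\eta|l$ be the word formed by its first $l$ signs. For $j=(L,\sigma)$ put

$$\theta_j(\eta)=a_{L+1}+\sum_{l=1}^L\vartheta_{\eta|l,j}=a_{L+1}+\frac12\sum_{l=1}^La_l\big(3+\eta_l\sigma_{\eta|(l-1)}\big)\in(0,\tfrac12],\tag{7}$$

and define $Z_j(\eta)=(0,\cos\theta_j(\eta),\sin\theta_j(\eta))\in\mathbb R^3$. If the $\eta_l$ are independent fair signs, then so are the products $\eta_l\sigma_{\eta|(l-1)}$. In that case $\bar Z_L=EZ_j(\eta)$ depends on $j$ only through $L$. Define

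$$\delta_L=\frac{a_{L+1}\Delta_L^2}{16},\qquad O_L=(0,0,-\delta_L),\qquad Y_L=2O_L-\bar Z_L.$$

Both $O_L$ and $Y_L$ lie in the open half cylinder

$$H_L=\{(u,r\cos\phi,r\sin\phi):|u|<\Delta_L/12,\ 0<r<2,\ -\pi<\phi<0\}.$$

With $\nu_j^\perp=(-\sin t_j,\cos t_j)$, let $\Phi_j:H_L\to W_\emptyset$ be the map

$$\Phi_j(u,r\cos\phi,r\sin\phi)=\big((1+r)\nu_j+u\nu_j^\perp,\ 1+\phi/\pi\big).$$

We define one curve $y$, and one curve $x^\eta$ for each $\eta$, by prescribing their values at the sites:

$$y(t_j)=\Phi_j(Y_L),\qquad x^\eta(t_j)=(2\nu_j,\tfrac12)\in W_{\eta|(L+1)}.$$

Between consecutive site times the curves follow geodesics at constant speed. They are constant after the largest site time, and are extended to $t=0$ by continuity.

**Proposition 3.** *(a) The curves $y$ and $x^\eta$ are well defined and Lipschitz, with a constant that depends only on $D$. Each $\Phi_j$ is an isometric embedding.*

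*(b) Let $X=y$ with probability $1-m$ and $X=x^\eta$ with probability $m$, where $\eta$ has an arbitrary law. For a site $j$ of level $L$ put $M_j=(1-m)Y_L+mEZ_j(\eta)$. If $|M_j-O_L|<\delta_L/4$, then the Fréchet mean of $X(t_j)$ is $\Phi_j(M_j)$.*

At time $t_j$ the mean curve thus records the average of $\sin\theta_j(\eta)$. As time passes, it runs through all choices of the signs $\sigma_v$ in (7).

## 4. Estimation and Theory

For $n\ge16$ define

$$\ell_D(n)=\begin{cases}1,&D<4,\\ \log\log n,&D=4,\\ (\log n)^{\frac12-\frac1{D-2}},&D>4.\end{cases}$$

**Theorem 1.** *Under (A1)–(A3) there is a constant $C=C(A,D,\alpha,K)$ such that, for all $n\ge16$,*

$$E\,d_\infty(\hat\mu,\mu)\le C\,\frac{\ell_D(n)}{\sqrt n}.$$

For the lower bound, let $L=L(n)$ be the largest integer with $2^{2^L}\le n^{1/10}$, so that $2^L\asymp\log n$. For $\beta\in[-1,1]^{V_L}$, let $E_\beta$ refer to the law of $\eta$ under which

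$$\Pr\{\eta_{|v|+1}=b\mid\eta\text{ begins with }v\}=\tfrac12(1+b\beta_v),\qquad v\in V_L,$$

and all later signs are independent and fair. Write $M_j(\beta,m)$ for the corresponding point in Proposition 3, and put $\Psi_\sigma(\beta)=E_\beta\sin\theta_{(L,\sigma)}(\eta)$. Let $P_\beta$ be the law of $X$ when $m=1/2$. The law $P_0$ does not depend on $n$.

**Lemma 1.** *For $n$ larger than a constant depending on $D$, the following holds for every site $j=(L,\sigma)$ of level $L=L(n)$. If $\max_v|\beta_v|\le n^{-1/3}$ and $|m-1/2|\le n^{-1/3}$, then $|M_j(\beta,m)-O_L|<\delta_L/4$ and*

$$\sigma_v\frac{\partial\Psi_\sigma}{\partial\beta_v}(\beta)\ge c_v:=\frac{2^{-|v|}a_{|v|+1}}{16},\qquad v\in V_L.$$

**Theorem 2.** *Let $D\ge4$ and $K>0$. After multiplying its metric by a suitable constant, $\Omega_D$ satisfies (A1) and (A2), and there is $c=c(D,K)>0$ for which the following statements hold.*

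*(a) The law $P_0$ is carried by $K$-Lipschitz curves, and under $P_0$*

$$\Pr\big\{d_\infty(\hat\mu,\mu)\ge c\,\ell_D(n)/\sqrt n\big\}\to1.$$

*(b) Let $\mathcal P$ be the set of laws of $K$-Lipschitz curves in $\Omega_D$, and let $\mu_P$ be the mean function of $P$. For all sufficiently large $n$,*

$$\inf_{\tilde\mu}\ \sup_{P\in\mathcal P}\ P^{\otimes n}\big\{d_\infty(\tilde\mu,\mu_P)\ge c\,\ell_D(n)/\sqrt n\big\}\ge\frac18,$$

*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

A $K$-Lipschitz curve satisfies (A3) for every $\alpha$, so the two theorems match for all Hölder exponents. For $D<4$ the rate $n^{-1/2}$ cannot be improved in any Hadamard space with more than one point. Indeed, constant curves located at the two ends of a geodesic reduce the problem to estimating a binomial proportion.

**Corollary 1.** *Under (A1)–(A3) with $D\le6$, one has $d_\infty(\hat\mu,\mu)=O_P(n^{-1/2}(\log n)^{1/4})$, and $O_P$ can be replaced by $o_P$ if $D<6$. If $D>4$ and $\gamma<\frac12-\frac1{D-2}$, there are a space and a process satisfying (A1)–(A3) for which*

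$$\sqrt n\,(\log n)^{-\gamma}d_\infty(\hat\mu,\mu)\to\infty\quad\text{in probability}.$$

*In particular, (1) can fail for every $D>6$, and no exponent $\gamma<1/2$ is valid for all finite $D$.*

By (3), our assumptions imply assumptions (A1)–(A4) of Dubey and Müller (2022) with quadratic growth. Those assumptions therefore do not yield the uniform rate (1) for the mean function. Our assumptions also imply (A3), (A4), (A8), (A10) and (A11) of Dubey and Müller (2020).

The remaining hypothesis of their Theorem 3, (A9), requires every function that is uniformly close to $\mu$ to be Hölder continuous. Read literally, it fails in every geodesic space with more than one point, since a single value of $\mu$ can be moved. Corollary 1 thus does not formally contradict that theorem. It shows that the theorem's conclusion can fail without (A9), and that under our (A1)–(A3) it is guaranteed precisely when $D\le6$.

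## 5. Discussion

One way to read the rate is that a mean curve can visit polynomially many locations that are distinguishable at resolution $n^{-1/2}$. It can therefore try out every pattern of about $\log n$ signs. In $D-2$ effective dimensions, this many signs describe a Lipschitz function down to the scale $(\log n)^{-1/(D-2)}$. The transition at $D-2=2$ then parallels the one for empirical measures tested against Lipschitz functions (Dudley, 1969; Ajtai et al., 1984).

The logarithmic loss is specific to the supremum over time. The pointwise bounds cited in section 1 give $\int_0^1d(\hat\mu(t),\mu(t))\,dt=O_P(n^{-1/2})$ under (A1). Our examples therefore do not slow down integrated summaries such as Fréchet scores. They do show that $\sqrt n\,d_\infty(\hat\mu,\mu)$ need not be tight when $D\ge4$, so simultaneous bands of width $O(n^{-1/2})$ require further assumptions.

Our lower bounds concern the worst space of a given dimension. We have not determined whether a logarithm can occur in a fixed finite polyhedral complex, such as a bounded part of a space of phylogenetic trees.

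## References

Ahidar-Coutrix, A., Le Gouic, T. and Paris, Q. (2020) Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probab. Theory Relat. Fields*, **177**, 323–368.

Ajtai, M., Komlós, J. and Tusnády, G. (1984) On optimal matchings. *Combinatorica*, **4**, 259–264.

Alexander, S. B. and Bishop, R. L. (2016) Warped products admitting a curvature bound. *Adv. Math.*, **303**, 88–122. arXiv:1509.00380.

Boukhateb, Y., Brunel, V.-E. and Stromme, A. J. (2026) Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909.

Bridson, M. R. and Haefliger, A. (1999) *Metric Spaces of Non-Positive Curvature*. Springer.

Brunel, V.-E. and Serres, J. (2025) Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.

Carl, B. (1981) Entropy numbers, s-numbers, and eigenvalue problems. *J. Funct. Anal.*, **41**, 290–306.

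Chang, X. and Hu, Q. (2026) Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

Cheeger, J. and Naber, A. (2013) Lower bounds on Ricci curvature and quantitative behavior of singular sets. *Invent. Math.*, **191**, 321–339.

Dubey, P. and Müller, H.-G. (2020) Functional models for time-varying random objects. *J. R. Statist. Soc. B*, **82**, 275–327. Numbering refers to arXiv:1907.10829.

Dubey, P. and Müller, H.-G. (2022) Modeling time-varying random objects and dynamic networks. *J. Am. Statist. Ass.*, **117**, 2252–2267. Numbering refers to arXiv:2104.04628.

Dudley, R. M. (1969) The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, **40**, 40–50.

Escande, P. (2024) On the concentration of the minimizers of empirical risks. *J. Mach. Learn. Res.*, **25**. arXiv:2304.00809.

Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2023) Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.*, **25**, 2229–2250.

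Mattingly, J. C., Miller, E. and Tran, D. (2023) Central limit theorems for Fréchet means on stratified spaces. arXiv:2311.09455.

Schötz, C. (2019) Convergence rates for the generalized Fréchet mean via the quadruple inequality. *Electron. J. Statist.*, **13**, 4280–4345.

Sturm, K.-T. (2003) Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, **338**, 357–390.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. (1998) *Asymptotic Statistics*. Cambridge University Press.

## Supplement

### S1. Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the parameters named in the result being proved.

We use the following standard facts about Hadamard spaces (Bridson and Haefliger, 1999, chapters I.5, II.1–II.3 and II.11).

**(F1)** Geodesics are unique and local geodesics are geodesics. Distances between points on the sides of a triangle are at most those in its Euclidean comparison triangle. Moreover, $d([x,y]_u,[x',y']_u)\le(1-u)d(x,x')+u\,d(y,y')$.

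**(F2)** Gluing two Hadamard spaces along isometric closed convex subsets gives a Hadamard space, in which both pieces are isometrically embedded and convex. The completion of a geodesic space that satisfies (2) is a Hadamard space.

**(F3)** The completed tangent cone $(T_p,d_p)$ at $p$ is a Hadamard space. The map $\log_p:\Omega\to T_p$ is 1-Lipschitz, with $|\log_px|=d(p,x)$ and $\log_p[p,x]_u=u\log_px$. The nonnegative multiples of its values are dense in $T_p$.

**(F4)** On $T_p$ put $\langle v,w\rangle=\{|v|^2+|w|^2-d_p^2(v,w)\}/2$, and let $v+w$ be twice the midpoint of $v$ and $w$. The product is positively homogeneous in each argument. The nonnegative combinations of two given vectors obey the rules of the Euclidean plane.

**(F5)** The function $h_{p,q}(x)=\langle\log_px,\log_pq\rangle/d(p,q)$ equals $\lim_{u\downarrow0}g_{p,[p,q]_u}(x)$. This is the first variation formula.

Applying (2) and the quadruple inequality in $T_p$ gives, respectively,

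$$\langle v+w,z\rangle\ge\langle v,z\rangle+\langle w,z\rangle,\qquad|\langle v,z\rangle-\langle w,z\rangle|\le|z|\,d_p(v,w).\tag{8}$$

In particular $h_{p,q}$ is 1-Lipschitz. Since $\log_p$ is 1-Lipschitz, we also have $h_{p,q}\ge g_{p,q}$.

#### Proof of Proposition 1

Put $\delta=\varepsilon^{2D+4}$ and $S=S(Q,\delta)$. We may assume that $R=\operatorname{diam}S$ is positive.

*Step 1: approximate first-order conditions.* Let $p=b(Q')$ with $d_W(Q,Q')\le\delta$. By (3), $Q'g_{p,z}\le0$ for all $z\ne p$. By (F5), dominated convergence and (F3), $Q'\langle\log_p\cdot,v\rangle\le0$ for all $v\in T_p$. Passing from $Q'$ to $Q$ gives $Qg_{p,z}\le\delta$ and

$$Q\langle\log_p\cdot,v\rangle\le\delta|v|,\qquad p\in S,\ v\in T_p.\tag{9}$$

Since $g_{p,q}+g_{q,p}=d(p,q)\ge0$, we obtain for distinct $p,q\in S$

$$-\delta\le Qg_{p,q}\le Qh_{p,q}\le\delta.\tag{10}$$

Consider the closed set $\mathcal X=\{x:Q(B(x,\varepsilon^2))\ge\varepsilon^{2D+2}\}$. Cover $\Omega$ by at most $A(2/\varepsilon^2)^D$ balls of radius $\varepsilon^2/2$. Each such ball that meets $\Omega\setminus\mathcal X$ has mass less than $\varepsilon^{2D+2}$. Hence

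$$Q(\Omega\setminus\mathcal X)\le2^DA\varepsilon^2.\tag{11}$$

Suppose that $\kappa\ge0$ is $\Lambda$-Lipschitz and $Q\kappa\le\Lambda\delta$. For $x\in\mathcal X$ we then have $\{\kappa(x)-\Lambda\varepsilon^2\}\varepsilon^{2D+2}\le\Lambda\delta$, so that

$$\kappa\le2\Lambda\varepsilon^2\quad\text{on }\mathcal X.\tag{12}$$

Together with (10), this yields for distinct $p,q\in S$

$$0\le h_{p,q}-g_{p,q}\le4\varepsilon^2\quad\text{on }\mathcal X.\tag{13}$$

*Step 2: nearly flat triangles.* By (A2), $S$ can be divided into at most $A(2/\varepsilon)^D$ cells of diameter at most $\varepsilon R$. We construct one subspace for each cell. It will approximate $g_{p,q}$ for all $p$ in the cell and all $q\in S\setminus\{p\}$.

Fix a cell and a point $o$ in it, and choose $a\in S$ with $r:=d(o,a)\ge R/3$. Every $p$ in the cell satisfies $d(p,o)\le3\varepsilon r$, so $r_p:=d(p,a)\in[r/2,2r]$. For $x\in\mathcal X$ define

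$$z_p(x;s,u)=\big[[p,x]_{sr},a\big]_u,\qquad s\in[\tfrac18,\tfrac14],\quad u\in[\tfrac12,\tfrac34].$$

Write $y=[p,x]_{sr}$, $\xi=\log_px$ and $\tau=r_p^{-1}\log_pa$. By (2) and (13),

$$d^2(y,a)\le r_p^2+(sr)^2|\xi|^2-2sr\,r_p\,g_{p,a}(x)\le d_p^2(sr\xi,r_p\tau)+4\varepsilon^2r^2.\tag{14}$$

Let $\zeta=(1-u)sr\,\xi+ur_p\tau$, the point at fraction $u$ of the geodesic from $sr\xi$ to $r_p\tau$ in $T_p$. The vector $\log_pz_p(x;s,u)$ is within $u\,d(y,a)$ of $sr\xi$ and within $(1-u)d(y,a)$ of $r_p\tau$. Hence (2) in $T_p$ and (14) give

$$d_p^2\big(\log_pz_p(x;s,u),\zeta\big)\le u(1-u)\{d^2(y,a)-d_p^2(sr\xi,r_p\tau)\}\le\varepsilon^2r^2.\tag{15}$$

*Step 3: $h_{p,q}$ is nearly affine on these triangles.* Let $q\in S\setminus\{p\}$, and put $h=h_{p,q}$, $e=d(p,q)^{-1}\log_pq$ and $v=\tau+\varepsilon e$. By (F4),

$$|v|\le1+\varepsilon\qquad\text{and}\qquad|v|\le1+\varepsilon\langle\tau,e\rangle+\varepsilon^2/2.$$

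Consider $\kappa=\langle\log_p\cdot,v\rangle-h_{p,a}-\varepsilon h$. By (8) it is nonnegative and 3-Lipschitz, and by (9) and (10) it satisfies $Q\kappa\le3\delta$. Thus $\kappa\le6\varepsilon^2$ on $\mathcal X$, by (12).

Write $\zeta=b_1\xi+b_2\tau$, where $b_1=(1-u)sr\le r/8$ and $b_2=ur_p\le3r/2$. By (F4), $d_p(\zeta,b_1\xi)=b_2$ and $\langle\zeta,\tau\rangle=b_1\langle\xi,\tau\rangle+b_2$. Using both parts of (8),

$$\begin{aligned}\varepsilon\langle\zeta,e\rangle&\le\langle\zeta,v\rangle-\langle\zeta,\tau\rangle\\&\le b_1\langle\xi,v\rangle+b_2|v|-b_1\langle\xi,\tau\rangle-b_2\\&\le\varepsilon\{b_1\langle\xi,e\rangle+b_2\langle\tau,e\rangle\}+6b_1\varepsilon^2+b_2\varepsilon^2/2.\end{aligned}$$

Conversely, (8) gives $\langle\zeta,e\rangle\ge b_1\langle\xi,e\rangle+b_2\langle\tau,e\rangle$, and the right side equals $b_1h(x)+u\,h(a)$. So $\langle\zeta,e\rangle$ is within $2\varepsilon r$ of $b_1h(x)+u\,h(a)$.

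By (15), $h(z_p(x;s,u))$ is within $\varepsilon r$ of $\langle\zeta,e\rangle$. By (F1), the points $z_p(x;s,u)$ and $z_o(x;s,u)$ are at distance at most $3\varepsilon r$. Altogether,

$$\big|h(z_o(x;s,u))-(1-u)sr\,h(x)-u\,h(a)\big|\le6\varepsilon r,\qquad x\in\mathcal X.\tag{16}$$

*Step 4: counting separated triangles.* Let $\Pi(x)$ be the compact set of all points $z_o(x;s,u)$, with $s,u$ in the ranges above. Suppose that $x_1,\dots,x_M\in\mathcal X$ and that the sets $\Pi(x_k)$ are at mutual distances greater than $2\varepsilon r$. We claim that

$$M\le C\varepsilon^{-(D-2)}.\tag{17}$$

Use the notation of Step 2 with $p=o$, and put

$$\rho(x)=(|\xi|^2-\langle\xi,\tau\rangle^2)^{1/2},\qquad\bar\rho(x)=\max\{\rho(x),\varepsilon\}\le1.$$

We first show that at least $c\bar\rho(x)/\varepsilon^2$ balls of radius $\varepsilon r$ are needed to cover $\Pi(x)$. The set $\Pi(x)$ contains a geodesic of length $d(y,a)/4\ge3r/16$, which already requires $c/\varepsilon$ balls. Moreover, as $(s,u)$ varies, the points $\zeta$ fill a planar region of area

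$$\rho(x)r^2\iint(1-u)\,ds\,du\ge\rho(x)r^2/128.$$

If two points $z_o(x;s,u)$ lie in one ball of radius $\varepsilon r$, then by (15) the corresponding points $\zeta$ are within $4\varepsilon r$ of each other. Hence at least $c\rho(x)/\varepsilon^2$ balls are needed.

Next we show that $\Pi(x)$ lies within distance $\bar\rho(x)r$ of the geodesic from $o$ to $a$. Place the comparison triangle of $o,a,y$ at $(0,0)$, $(r,0)$ and $(y_1,y_2)$. Then $y_1=g_{o,a}(y)$. The first inequality in (14), together with $g_{o,a}\le h_{o,a}$, gives

$$sr\,g_{o,a}(x)\le y_1\le sr\langle\xi,\tau\rangle.$$

By (13), therefore,

$$y_2^2=(sr)^2|\xi|^2-y_1^2\le(sr)^2\{\rho(x)^2+8\varepsilon^2\}\le\bar\rho(x)^2r^2.$$

Also $|y_1|\le r/4$. The comparison point of $z_o(x;s,u)$ thus has first coordinate $(1-u)y_1+ur\in[0,r]$, and its second coordinate is at most $\bar\rho(x)r$ in absolute value. The assertion follows from (F1).

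Now take $t=2^{-i}\in[\varepsilon,1]$ and consider the indices $k$ with $t/2<\bar\rho(x_k)\le t$. Their sets $\Pi(x_k)$ lie in the $tr$-neighbourhood of a geodesic of length $r$. This neighbourhood is covered by $2/t$ balls of radius $2tr$, and so by $Ct^{D-1}\varepsilon^{-D}$ balls of radius $\varepsilon r$. Each of the small balls meets at most one $\Pi(x_k)$, while each of these sets meets at least $ct/\varepsilon^2$ of them. There are consequently at most $C(t/\varepsilon)^{D-2}$ such indices. Summing over $t$ proves (17).

*Step 5: the subspace.* Choose a family $x_1,\dots,x_M$ as in Step 4 of maximal size. For each $x\in\mathcal X$ there are then an index $k$ and parameters with

$$d\big(z_o(x;s,u),z_o(x_k;s',u')\big)\le2\varepsilon r.$$

These choices do not depend on $p$ or $q$. Applying (16) to $x$ and to $x_k$, and using $(1-u)s\ge1/32$, we obtain

$$\Big|h(x)-\frac{(1-u')s'}{(1-u)s}\,h(x_k)-\frac{u'-u}{(1-u)sr}\,h(a)\Big|\le448\,\varepsilon.$$

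Partition $\mathcal X$ into finitely many Borel sets of diameter at most $\varepsilon$. On each of them use the index and the coefficients that belong to one of its points. This defines simple functions $\varphi_0,\dots,\varphi_M$, which vanish off $\mathcal X$ and do not depend on $p$ or $q$, such that

$$\Big|h-h(a)\varphi_0-\sum_{k=1}^Mh(x_k)\varphi_k\Big|\le449\,\varepsilon\quad\text{on }\mathcal X.$$

By (11), (13) and $|g_{p,q}|\le1$, the function $g_{p,q}$ is within $C\varepsilon$ of the span of $\varphi_0,\dots,\varphi_M$ in $L^2(Q)$. With (17), this completes the proof. ∎

#### Proof of Proposition 2

*Curvature.* We use the case $\kappa=0$ of Theorem 2.2 in Alexander and Bishop (2016). It implies that the warped product of a Hadamard base and a compact interval is a Hadamard space whenever the warping function is nonnegative, convex, Lipschitz and not identically zero. Hence each $W_v$ is a Hadamard space.

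The faces of $W_v$ are isometric copies of $\mathbb B$, because projection to $\mathbb B$ does not increase length. They are therefore closed and convex. By (F2), attaching the wedges one at a time gives an increasing sequence of Hadamard spaces, each convex in the next. Their union is geodesic and satisfies (2), so its completion $\Omega_D$ is a Hadamard space. Each chain $W_\emptyset\cup W_{\eta|1}\cup\dots\cup W_{\eta|l}$ is convex in $\Omega_D$, since its wedges may be attached first.

*Covering the tree.* Let $\mathbb T$ be the metric tree with one edge of length $a_{|v|}$ for each word $v$, where the edges are joined in the same way as the wedges. We call $|v|$ the depth of the edge. The diameter of $\mathbb T$ is at most 4. We claim that, for $s\le R$, a ball of radius $R$ in $\mathbb T$ is covered by $C(R/s)^{D-2}$ sets of diameter at most $s$.

Let $l$ be the largest index with $a_l>2R$, or $l=0$ if there is none. Then $\lambda^l\le CR$. The ball meets at most three edges of depth at most $l$, in segments of length at most $2R$. These segments need $CR/s$ sets. The ball also meets at most one of the subtrees that hang from the edges of depth $l$.

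To cover that subtree, let $l'\ge l$ be the least index with $2\sum_{i>l'}a_i\le s$. If $l'=l$, one set suffices. Otherwise $\lambda^{l'}\asymp s$. The subtrees hanging at depth $l'$ then need $2^{l'-l}$ sets. Since $2\lambda>1$, the intermediate edges need at most

$$C\sum_{l<i\le l'}2^{i-l}a_i/s\le C2^{l'-l}$$

sets. Finally $2^{l'-l}=(\lambda^l/\lambda^{l'})^{D-2}\le C(R/s)^{D-2}$, which proves the claim.

*Covering the space.* Points in the union of the wedges are represented by pairs $(w,z)\in\mathbb B\times\mathbb T$. By (6),

$$|w-w'|\le d\big((w,z),(w',z')\big)\le|w-w'|+2f(w)\,d_{\mathbb T}(z,z').\tag{18}$$

Consider the ball of radius $R$ about $(w,z)$, and put $f_*=\max\{f(w),4R\}$. If $f(w)\ge4R$, a path of length at most $2R$ from $(w,z)$ stays in the region $f\ge f_*/2$. By (6), its projection to $\mathbb T$ has length at most $4R/f_*$. If $f(w)<4R$, then $\operatorname{diam}\mathbb T\le16R/f_*$. In both cases the ball lies in the product of a disc of radius $R$, on which $f\le2f_*$, and a ball of radius $16R/f_*$ in $\mathbb T$.

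Cover the disc by $C(R/s)^2$ sets of diameter at most $s/2$. Cover the ball in $\mathbb T$ by $C(R/s)^{D-2}$ sets of diameter at most $s/(8f_*)$. By (18), the $C(R/s)^D$ product sets have diameter at most $s$.

Taking closures, and enlarging the constant, gives (A2) for $\Omega_D$. The space is bounded by (18), hence totally bounded, and it is complete. It is therefore compact. ∎

#### Proof of Proposition 3

*Flat regions.* Fix a site $j$ of level $L$ and write $\Delta=\Delta_L$. Let $w=(1+r)\nu_j+u\nu_j^\perp$ with $0<r<2$ and $|u|<\Delta/12$. For $k\ne j$ put $\psi=t_k-t_j$, so that $\Delta\le|\psi|\le1$ by (5). Then

$$\varrho_k(w)=(1+r)\cos\psi+u\sin\psi-1\le r-\psi^2/3+|u\psi|\le r-\Delta^2/4,$$

whereas $\varrho_j(w)=r$. It follows that

$$f_v(w)=\vartheta_{v,j}\,r\qquad\text{if }r<\Delta^2/4,\text{ or if }|v|\in\{0,L+1\}.\tag{19}$$

In the first case all $\varrho_k(w)$ with $k\ne j$ are negative. In the second case $\vartheta_{v,j}=\max_k\vartheta_{v,k}$.

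Fix $\eta$ and put $\theta=\theta_j(\eta)$. On the chain $W_\emptyset\cup\dots\cup W_{\eta|(L+1)}$, replace the fibre coordinate $s$ by the angle

$$\phi=\pi(s-1)\ \text{ on }W_\emptyset,\qquad\phi=\sum_{1\le i<l}\vartheta_{\eta|i,j}+s\,\vartheta_{\eta|l,j}\ \text{ on }W_{\eta|l}.$$

The wedges of depths $1,\dots,L$ correspond to $0\le\phi\le\theta-a_{L+1}$. Let $\mathcal O\subset\mathbb R^3$ be the open set of points $(u,r\cos\phi,r\sin\phi)$ with

$$|u|<\Delta/12,\qquad0<r<2,\qquad-\pi<\phi<\theta+a_{L+1},$$

and with $r<\Delta^2/4$ whenever $0\le\phi\le\theta-a_{L+1}$. The range of $\phi$ has length less than $2\pi$, so the coordinates $(u,r,\phi)$ identify $\mathcal O$ with a relatively open subset of the chain.

By (19), the squared length element on this subset is $du^2+dr^2+r^2d\phi^2$. The identification is therefore a local isometry. It maps straight segments in $\mathcal O$ to local geodesics of the chain, and these are geodesics of $\Omega_D$ by (F1) and convexity of the chain. It sends $Z_j(\eta)$ to $x^\eta(t_j)$, and it agrees with $\Phi_j$ on the convex set $H_L\subset\mathcal O$. In particular $\Phi_j$ is an isometric embedding.

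*Distances from the data.* Let $U\subset H_L$ be the open ball of radius $\delta_L/4$ about $O_L$. We show that the segment from any $z\in U$ to $Z_j(\eta)$ lies in $\mathcal O$. Clearly $|u|<\Delta/12$ and $r\le1$ along it.

The linear function $(z_1,z_2,z_3)\mapsto z_2\sin\theta-z_3\cos\theta$ equals $r\sin(\theta-\phi)$. It takes values in $(0,2\delta_L)$ on $U$ and vanishes at $Z_j(\eta)$. Except at that endpoint, the points of the segment therefore satisfy

$$r>0,\qquad\theta-\pi<\phi<\theta,\qquad r\sin(\theta-\phi)<2\delta_L.$$

If $0\le\phi\le\theta-a_{L+1}$, then $\sin(\theta-\phi)\ge a_{L+1}/2$, and so $r<4\delta_L/a_{L+1}=\Delta^2/4$. Thus the segment lies in $\mathcal O$. We conclude that, for all $z\in U$ and all $\eta$,

$$d(x^\eta(t_j),\Phi_j(z))=|Z_j(\eta)-z|,\qquad d(y(t_j),\Phi_j(z))=|Y_L-z|.$$

*Part (b).* The Fréchet function of $X(t_j)$, evaluated at $\Phi_j(z)$ with $z\in U$, is therefore $|z-M_j|^2$ plus a constant. The set $\Phi_j(U)$ is open in $\Omega_D$, because it is open in $W_\emptyset$ and avoids the face along which the rest of the space is attached. If $M_j\in U$, then $\Phi_j(M_j)$ is a local minimizer of a geodesically convex function. It is hence the Fréchet mean.

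*Lipschitz continuity.* Let $j$ and $k$ be sites of levels $L\le L'$. If $L=L'$, each curve has the same fibre coordinate and the same base radius, at most 3, at the two times. Its two values are then within $3|t_j-t_k|$ of each other.

Suppose that $L<L'$. By (18), $d(x^\eta(t_j),x^\eta(t_k))\le2|t_j-t_k|+C\lambda^L$. Using the same fair signs for the products in (7) at both levels gives $|\bar Z_L-\bar Z_{L'}|\le C\lambda^L$, and hence $|Y_L-Y_{L'}|\le C\lambda^L$. All the points $Y_L$ have second coordinate at most $-1/2$ and negative third coordinate. Their coordinates $r$ and $\phi$ therefore also differ by at most $C\lambda^L$, which gives $d(y(t_j),y(t_k))\le3|t_j-t_k|+C\lambda^L$. By (5), $\lambda^L\le C|t_j-t_k|$.

The curves are thus uniformly Lipschitz on the set of site times. Geodesic interpolation preserves the constant, and the limits at $t=0$ exist by completeness. Each value $x^\eta(t_j)$ depends on finitely many signs, so $\eta\mapsto x^\eta$ is measurable. ∎

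#### Proof of Theorem 1

Condition (A2) remains true when $D$ is increased, so we may assume $D\ge3$. Since $\operatorname{diam}\Omega\le1$, we may also assume that $n$ is large. Let $P_n$ be the empirical law of the curves.

*Step 1: reduction to a finite class.* By (A3),

$$d_W(Q_s,Q_t)\le K|s-t|^\alpha,\qquad d_W(\hat Q_s,\hat Q_t)\le(P_nG)\,|s-t|^\alpha.$$

Let $\mathcal T\subset[0,1]$ be a grid with mesh at most $n^{-1/(2\alpha)}$ and at most $Cn^{1/(2\alpha)}$ points. By (4),

$$E\,d_\infty(\hat\mu,\mu)\le E\max_{t\in\mathcal T}d(\hat\mu(t),\mu(t))+2Kn^{-1/2}.$$

Put $\delta^*=n^{-1/(2D+6)}$. The 1-Lipschitz functions that vanish at a fixed point have a $\delta^*/4$-net in the supremum norm whose logarithmic size is at most $C(\delta^*)^{-D}\log(C/\delta^*)\le Cn^{1/2}$. Such a net is obtained by rounding function values on a net of $\Omega$. Since $n(\delta^*)^2\ge n^{5/6}$, Hoeffding's inequality and a union bound show that

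$$\max_{t\in\mathcal T}d_W(\hat Q_t,Q_t)\le\delta^*\tag{20}$$

with probability at least $1-C/n$.

For $t\in\mathcal T$, consider the points $q\in S(Q_t,\delta^*)$ with $d(q,\mu(t))\ge n^{-1/2}$. Among them choose a $1/n$-net of at most $Cn^D$ points. For two such points $q,q'$, the definition of $g$ gives

$$\|g_{\mu(t),q}-g_{\mu(t),q'}\|_\infty\le3\sqrt n\,d(q,q').$$

Let $\mathcal F$ consist of the functions $x(\cdot)\mapsto g_{\mu(t),q}(x(t))$, with $t\in\mathcal T$ and $q$ in the corresponding net, together with the zero function. Its members are bounded by 1, and $\log|\mathcal F|\le C\log n$. On the event (20) we have $\hat\mu(t)\in S(Q_t,\delta^*)$ for all $t\in\mathcal T$. So (4) gives

$$\max_{t\in\mathcal T}d(\hat\mu(t),\mu(t))\le\max_{g\in\mathcal F}|(P_n-P)g|+6n^{-1/2}.\tag{21}$$

*Step 2: entropy.* Let $\varepsilon_i=2^{-i}$, and let $I$ be the least integer with $\varepsilon_I\le1/\log n$. For large $n$ we have $\delta^*\le\varepsilon_I^{2D+4}/2$.

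Fix $3\le i\le I$. Divide $[0,1]$ into at most $C\varepsilon_i^{-C}$ intervals, on each of which $K|s-t|^\alpha\le\varepsilon_i^{2D+4}/2$. Consider a member of $\mathcal F$ whose time $t$ lies in the interval with left endpoint $s$. Both $\mu(t)$ and $q$ belong to $S(Q_s,\varepsilon_i^{2D+4})$. By (A3) and the Lipschitz property of $g_{\mu(t),q}$,

$$\|g_{\mu(t),q}(X(t))-g_{\mu(t),q}(X(s))\|_{L^2(P)}\le\varepsilon_i.$$

Apply Proposition 1 to each $Q_s$. For a constant $C_1\ge4$, it shows that $\mathcal F$ lies within $C_1\varepsilon_i/2$ of a union of at most $C\varepsilon_i^{-C}$ subspaces of $L^2(P)$, each of dimension at most $C\varepsilon_i^{2-D}$.

We pass from linear approximation to entropy in the manner of Carl (1981). Consider the members of $\mathcal F$ in a ball of radius $2C_1\varepsilon_i$. Their approximants in a given subspace form a set of diameter at most $5C_1\varepsilon_i$. If the subspace has dimension $M$, this set is covered by $21^M$ balls of radius $C_1\varepsilon_i/2$. The members under consideration are therefore covered by $\exp(C\varepsilon_i^{2-D})$ balls of radius $C_1\varepsilon_i$.

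One ball of radius $C_1\varepsilon_2$ covers $\mathcal F$. By induction on $i$, the covering numbers satisfy

$$\log N(C_1\varepsilon_i,\mathcal F,L^2(P))\le C\sum_{k\le i}\varepsilon_k^{2-D}\le C\varepsilon_i^{2-D},\qquad i\le I.$$

For radii $\varepsilon\le\min\{1,C_1/\log n\}$ we have $\log|\mathcal F|\le C\log n\le C\varepsilon^{2-D}$. Consequently

$$\log N(\varepsilon,\mathcal F,L^2(P))\le C\min\{\varepsilon^{2-D},\log n\},\qquad0<\varepsilon\le1.\tag{22}$$

*Step 3: chaining.* For a class of $N$ functions that are bounded by 2 and have $L^2(P)$-norm at most $\varsigma$, Bernstein's inequality gives

$$E\max_g|(P_n-P)g|\le C\Big\{\varsigma\sqrt{\frac{\log(1+N)}n}+\frac{\log(1+N)}n\Big\}$$

(van der Vaart, 1998, Lemma 19.33). Choose $\varepsilon_i$-nets inside $\mathcal F$ for $0\le i\le I$, with sizes bounded as in (22) and with the net $\{0\}$ at $i=0$. Write each member of $\mathcal F$ as the sum of the differences between its successive approximations, plus a remainder of norm at most $\varepsilon_I$. Applying the inequality to each set of differences and to the remainders yields

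$$E\max_{g\in\mathcal F}|(P_n-P)g|\le\frac C{\sqrt n}\Big[1+\sum_{i=1}^I2^{-i}\min\{2^{i(D-2)},\log n\}^{1/2}\Big]+\frac{C(I+1)\log n}n.$$

For $D<4$ the sum is bounded. For $D=4$ it is at most $I\le C\log\log n$. For $D>4$ its terms increase geometrically until $2^i\asymp(\log n)^{1/(D-2)}$ and decrease geometrically afterwards, so it is at most $C(\log n)^{1/2-1/(D-2)}$. The last term of the display is $O(n^{-1/2})$. Combining this with Step 1 completes the proof. ∎

#### Proof of Lemma 1

Since $N_L\le n^{1/10}$ and $\lambda^L\ge2^{-L/2}$, we have $\delta_L\ge c\,n^{-1/5}(\log n)^{-3/2}$. Put $\gamma=n^{-1/3}$. For large $n$,

$$(L+3)\gamma<\delta_L/4\le a_L/2.$$

Couple the signs one at a time. This shows that the laws of $\eta$ under $\beta$ and under $0$ are within $L\gamma/2$ in total variation. The same holds conditionally on any initial word. Now

$$M_j(\beta,m)-O_L=(m-\tfrac12)(\bar Z_L-Y_L)+m\{E_\beta Z_j(\eta)-\bar Z_L\},\tag{23}$$

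and $|\bar Z_L-Y_L|\le3$. The norm of (23) is thus at most $3\gamma+L\gamma<\delta_L/4$.

For the derivative, let $E_\beta(\cdot\mid v)$ denote expectation given that $\eta$ begins with $v$. Then

$$\sigma_v\frac{\partial\Psi_\sigma}{\partial\beta_v}=\frac12\Pr{}_\beta\{\eta\text{ begins with }v\}\,\big\{E_\beta(\sin\theta_j\mid v\sigma_v)-E_\beta(\sin\theta_j\mid v(-\sigma_v))\big\}.$$

The probability is at least $2^{-|v|}(1-L\gamma)\ge2^{-|v|-1}$.

When $\beta=0$, formula (7) shows that the first conditional law of $\theta_j$ is the second one shifted by $a_{|v|+1}$. The sine has slope at least $1/2$ on $[0,1/2]$, so the difference in braces is then at least $a_{|v|+1}/2$. Passing from $0$ to $\beta$ changes each conditional expectation by at most $L\gamma/4$, because $0\le\sin\theta_j\le1/2$. The difference therefore remains at least $a_{|v|+1}/4$, and the bound follows. ∎

#### Proof of Theorem 2

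Multiplying the metric by a constant preserves (2), (A2) and all Fréchet means. By Propositions 2 and 3, a small enough factor makes the diameter at most 1 and all the curves $K$-Lipschitz. The factor affects only $c$, so we work with the original metric.

Let $L=L(n)$. Since $\lambda\sqrt2=2^{1/2-1/(D-2)}\ge1$ and $2^L\asymp\log n$,

$$\sum_{v\in V_L}a_{|v|+1}2^{-|v|/2}=a_1\sum_{l=0}^{L-1}(\lambda\sqrt2)^l\asymp\ell_D(n).\tag{24}$$

We generate each observation from a label, which is either the symbol $y$ or a sequence $\eta$.

*Part (a).* Let $n_v$ be the number of labels that are sequences beginning with $v$. Write $v+$ and $v-$ for the two extensions of $v$ by one sign. Put

$$\hat m=\frac{n_\emptyset}n,\qquad\hat\beta_v=\frac{n_{v+}-n_{v-}}{n_v},\quad v\in V_L.$$

By Hoeffding's inequality, with probability tending to one, $|n_v-n2^{-|v|-1}|\le n^{3/5}$ for all $|v|\le L$. For large $n$ this event implies

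$$0<n_v\le n2^{-|v|},\qquad|\hat\beta_v|\le n^{-1/3},\qquad|\hat m-\tfrac12|\le n^{-1/3}.$$

Work on this event. Choose signs $\sigma_v$ with $\sigma_v\hat\beta_v=|\hat\beta_v|$, and let $j=(L,\sigma)$. The point $Z_j(\eta)$ depends only on $\eta|L$, whose empirical law is the one with parameter $\hat\beta$. Proposition 3 and Lemma 1 therefore give

$$\hat\mu(t_j)=\Phi_j(M_j(\hat\beta,\hat m)),\qquad\mu(t_j)=\Phi_j(O_L).$$

Integrating the derivative bound along the segment from $0$ to $\hat\beta$ gives $\Psi_\sigma(\hat\beta)-\Psi_\sigma(0)\ge\sum_vc_v|\hat\beta_v|$. Taking the third coordinate in (23), and using $\hat m\ge1/4$ and $n_v\le n2^{-|v|}$, we obtain

$$d_\infty(\hat\mu,\mu)\ge\frac{U_n}{64}-3|\hat m-\tfrac12|,\qquad U_n=\frac1n\sum_{v\in V_L}a_{|v|+1}|n_{v+}-n_{v-}|.$$

The difference $n_{v+}-n_{v-}$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $s_v^2=n2^{-|v|-1}\ge1$, and its fourth moment is at most $s_v^2+3s_v^4\le4s_v^4$. By Hölder's inequality its expected absolute value is at least $s_v/2$. Hence (24) gives $EU_n\ge c\,\ell_D(n)/\sqrt n$.

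Changing one label changes $U_n$ by at most $2\sum_{l\ge1}a_l/n\le1/n$. The Efron–Stein inequality then gives $\operatorname{Var}U_n\le1/n$. Both $U_n-EU_n$ and $\hat m-1/2$ are thus $O_P(n^{-1/2})$. Since $\ell_D(n)\to\infty$, part (a) follows.

*Part (b).* We use Assouad's method (Tsybakov, 2009, section 2.7). For $\omega\in\{\pm1\}^{V_L}$ define

$$\beta_v^\omega=\gamma_v\omega_v,\qquad\gamma_v=\tfrac14\big(2^{|v|}/n\big)^{1/2}.$$

For large $n$ all $\gamma_v$ are at most $n^{-1/3}$. Let $\mu_\omega$ be the mean function of $P_{\beta^\omega}\in\mathcal P$. Given $\omega$ and $\omega'$, apply Proposition 3 and Lemma 1 at the site $j=(L,\omega)$. This gives

$$d(\mu_\omega(t_j),\mu_{\omega'}(t_j))\ge\tfrac12\{\Psi_\omega(\beta^\omega)-\Psi_\omega(\beta^{\omega'})\}\ge\sum_{v:\,\omega_v\ne\omega'_v}c_v\gamma_v=:\Gamma(\omega,\omega').$$

By (24), the largest value of $\Gamma$ satisfies $\Gamma_{\max}=\sum_vc_v\gamma_v\ge c\,\ell_D(n)/\sqrt n$.

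Given an estimator $\tilde\mu$, let $\hat\omega$ minimize $\max_jd(\tilde\mu(t_j),\mu_{\omega'}(t_j))$ over $\omega'$, where the maximum is over the sites of level $L$. The triangle inequality gives

$$d_\infty(\tilde\mu,\mu_\omega)\ge\tfrac12\Gamma(\hat\omega,\omega).$$

Suppose that $\omega$ and $\omega'$ differ only at $v$. Under either law, a label begins with $v$ with probability at most $2^{-|v|-1}(1+n^{-1/3})^L\le2^{-|v|}$. The Kullback–Leibler divergence between the two laws of the $n$ labels is therefore at most

$$n2^{-|v|}\gamma_v\log\frac{1+\gamma_v}{1-\gamma_v}\le4n2^{-|v|}\gamma_v^2=\frac14.$$

By Pinsker's inequality their total variation distance is less than $1/2$. The same then holds for the laws of the observed curves.

If $\omega$ is drawn uniformly, it follows that $\Pr\{\hat\omega_v\ne\omega_v\}\ge1/4$ for every $v$. Hence $E\,\Gamma(\hat\omega,\omega)\ge\Gamma_{\max}/4$. Since $\Gamma\le\Gamma_{\max}$, this implies

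$$\Pr\{\Gamma(\hat\omega,\omega)\ge\Gamma_{\max}/8\}\ge1/8.$$

For at least one $\omega$, the error $d_\infty(\tilde\mu,\mu_\omega)$ is therefore at least $\Gamma_{\max}/16$ with probability at least $1/8$. ∎

#### Proof of Corollary 1

The exponent $\frac12-\frac1{D-2}$ is strictly increasing for $D>4$, equals $1/4$ at $D=6$, and tends to $1/2$ as $D\to\infty$. The upper bounds now follow from Theorem 1 and Markov's inequality, and the remaining statements follow from Theorem 2(a). ∎
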